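\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=30mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Under-dispersion in finite-state stationary processes]{Under-dispersion and the absence of antipersistence in finite-state stationary processes with the product property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee constructed a stationary process on $\{0,1,\dots,m\}$ in which every nonzero state has its own Hurst parameter in $(0,1)$, and occurrences of different nonzero states on disjoint sets of times are independent. We show that for $m\ge2$ this product property alone excludes antipersistence: the number of occurrences of a nonzero state in $n$ trials has variance at least a constant times $n$. We also find how small the constant can be. Let the state have probability $p$, and let the other nonzero states have total probability $q>0$. For fixed $m$ and $p\ne1/2$, the infimum of the asymptotic variance per trial is of order $q^{\max\{1,(1-p)/p\}}$. For $p=1/2$ our bounds differ by a factor of order $\log^2(2/q)$. Antipersistence becomes possible if the nonzero states are only required to be uncorrelated at distinct times.
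\end{abstract}

\maketitle

\section{Introduction}

A stationary sequence $\{Z_i\}$ is called antipersistent when its negative correlations cancel so much of the variance that its partial sums fluctuate on a smaller power of $n$ than $\sqrt n$. This is measured by the Hurst index, which we take in the form used in \cite{Dal},
\[
H=\inf\Big\{h>0:\ \limsup_{n\to\infty}n^{-2h}\var(Z_1+\dots+Z_n)<\infty\Big\}.
\]
Antipersistence means $H<1/2$, while $H>1/2$ indicates long-range dependence. Any sublinear growth of the variance is called hyperuniformity \cite{GL}. Fractional Gaussian noise and FARIMA processes realize every $H\in(0,1)$.

Models with discrete states are more constrained. In a long-range dependent, irreducible, stationary Markov chain, all states have the same index \cite{CD}. Lee \cite{Lee22}, extending the generalized Bernoulli process of \cite{Lee21}, avoided this restriction with a process $\{X_i\}$ on $\{0,1,\dots,m\}$ that has two ingredients. First, the visits to a state $k\ge1$ form a renewal process with covariance $p_kc_k|i-j|^{2H_k-2}$, where $H_k\in(0,1)$ and $c_k>0$. Second, the states are joined by the rule
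\begin{equation}\label{P}
P\Big(\bigcap_{k=1}^m\{X=k\text{ on }A_k\}\Big)=\prod_{k=1}^mP(X=k\text{ on }A_k)
\end{equation}
for pairwise disjoint finite sets $A_1,\dots,A_m$; see \cite[(2.2), (2.3)]{Lee22}. We call \eqref{P} the \emph{product property}. It is what allows the memory of each state to be specified separately. The law of the counts
\[
Y_k=\sum_{i=1}^nI_{\{X_i=k\}}
\]
in this model is Lee's fractional multinomial distribution.

Although $H_k$ ranges over $(0,1)$, the Hurst index of state $k$ is $\max\{H_k,1/2\}$. Udvarnoki, F\'ath, Werner and Legeza \cite{UFWL} point out this limitation for the generalized Bernoulli process, and explain it by the lack of a cancellation among the covariances at short lags. The more general processes in \cite{Lee23} are also built from binary sequences with positive covariances. It is natural to try to reach the missing indices by keeping \eqref{P} and replacing the renewal processes with other binary sequences.

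In this paper we prove that no such replacement exists when $m\ge2$. Put $p=P(X_i=1)$ and $q=P(X_i\ge2)$, and suppose that both are positive. We show that \eqref{P} implies $\var(Y_1)\ge c(p,q)\,n$ for all $n$, with an explicit $c(p,q)>0$. Nothing is assumed about the decay of correlations or the law of any single state. Thus Lee's process already attains every vector of Hurst indices in $(0,1)^m$ that is compatible with \eqref{P}.

The constant, on the other hand, can be improved considerably. The fractional multinomial distribution always has $\var(Y_1)\ge np(1-p)$, but other processes with the product property are strongly under-dispersed. For fixed $p$ and $m$, we show that the infimum of $\liminf_n\var(Y_1)/n$ over stationary processes satisfying \eqref{P} is, up to constant factors,
\[
q^{(1-p)/p}\quad\text{if }p<1/2,\qquad\qquad q\quad\text{if }p>1/2 .
\]
At $p=1/2$ it lies between constant multiples of $q/\log^2(2/q)$ and $q$. For example, the order is $q^2$ when $p=1/3$ and $q^9$ when $p=1/10$.

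The closest lower bounds that we know are Ginibre's inequality (see \cite[Section 3.2]{GL}) and the non-hyperuniformity of Gibbs processes with short-range interaction \cite{DF}. These rest on hypotheses about the law of the counted process itself, whereas our hypothesis is that a second process can coexist with it. Our proof conditions on randomly chosen coordinates, an idea familiar from correlation rounding \cite{RT} and localization schemes \cite{CE}. Here the conditioning is deliberately not a martingale, and the bound comes from its drift. The matching construction uses a saddle point argument of the kind developed for the positivity of coefficients of large powers \cite{DeA,BE}.

Section 2 states the lower bound. Section 3 shows that it fails under a weaker form of independence. Section 4 gives the order of the least possible dispersion, and Section 5 concludes. The two longer proofs are in Section 6.

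Throughout, $m\ge2$, and $\mathbf p=(p_0,\dots,p_m)$ is a probability vector with positive entries. We write $p=p_1$ and $q=p_2+\dots+p_m$. Results are stated for state $1$ and hold for every nonzero state after relabeling. The coefficient of $z^d$ in a power series $F$ is $[z^d]F$, and $x_+=\max\{x,0\}$.

\section{Lower bound for the variance under the product property}

\begin{definition}
A finite or infinite sequence $\{X_i\}$ with values in $\{0,\dots,m\}$ is a \emph{product process with marginal $\mathbf p$} if $P(X_i=k)=p_k$ for all $i,k$, and \eqref{P} holds for all pairwise disjoint finite sets of indices $A_1,\dots,A_m$.
\end{definition}

\begin{thm}\label{lower}
Let $X_1,\dots,X_n$ be a product process with marginal $\mathbf p$. Then
\[
\frac{\var(Y_1)}{n}\ \ge\
\begin{cases}
\dfrac{p(1-2p)}{2}\,e^{-3/(1-2p)}\Big(\dfrac q2\Big)^{(1-p)/p}&\text{if }p<1/2,\\[10pt]
\dfrac{q}{(22\log(2/q))^2}&\text{if }p=1/2,\\[12pt]
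p\big(\sqrt p-\sqrt{1-p}\big)^2\,q&\text{if }p>1/2.
\end{cases}
\]
\end{thm}

The theorem uses neither stationarity nor the order of the indices. It therefore applies to any finite region of a random field as well.

\begin{cor}
A vector $(H_1,\dots,H_m)\in(0,1)^m$ is the vector of Hurst indices of the states $1,\dots,m$ in some stationary product process with marginal $\mathbf p$ if and only if $H_k\ge1/2$ for every $k$.
\end{cor}

\begin{proof}
Necessity follows from Theorem \ref{lower}. For sufficiency, the process of \cite[Proposition 2.2 and Theorem 2.3]{Lee22} exists when $c_1,\dots,c_m>0$ are small enough. It has
$\var(Y_k)=np_k(1-p_k)+p_kc_k\sum_{i\ne j}|i-j|^{2H_k-2}$, where $i,j$ range over $1,\dots,n$. Hence state $k$ has index $\max\{H_k,1/2\}$.
\end{proof}

\begin{rem}
The exponent $(1-p)/p$ can be explained informally. Condition on the event that $X_i\ge2$ at $b$ randomly chosen times. By \eqref{P}, state $1$ keeps its law at the remaining times, so its count there has variance about $V_b=\var(Y_1)+p(1-p)b$. Its covariance with the count of the states $2,\dots,m$ is still of order $n$. If $V_b$ is small, those states must therefore be over-dispersed, and conditioning on one more occurrence multiplies their density by at least about $1+p^2/V_b$. The product of these factors up to $b$ of order $n$ is about $(n/\var(Y_1))^{p/(1-p)}$, and it cannot exceed $1/q$.
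\end{rem}

\section{Antipersistence under a weaker form of independence}

The product property implies that different nonzero states are uncorrelated at distinct times \cite[(2.6)]{Lee22}. The next result shows that this consequence is not enough for Theorem \ref{lower}. The example uses a hierarchical interaction, in the spirit of the hierarchical Coulomb gas \cite{Cha}.

\begin{prop}
For every $H\in(0,1/2)$ there is a stationary process on $\{0,1,2\}$ with $p_1=1/2$ and $0<p_2<1/2$ such that \eqref{P} holds whenever $|A_2|\le1$, and $\var(Y_1)=O(n^{2H})$.
\end{prop}

\begin{proof}
For $\xi\in\{0,1\}^{2^M}$ and a dyadic subinterval $J$ of $\{1,\dots,2^M\}$, put $Z_J=\sum_{i\in J}(\xi_i-1/2)$ and $w_J(s)=\exp(-|J|^{-H}|s|)$. Give $\xi$ probability proportional to $\prod_Jw_J(Z_J)$. By symmetry, $E\xi_i=1/2$.

The law of $Z_J$ is proportional to $u_Jo_J$, where the inner and outer weights are defined as follows. For a singleton, $u_J=w_JI_{\{\pm1/2\}}$. For the whole interval, $o_J=1$. If $J$ has halves $J'$ and $J''$, then
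\[
u_J=w_J\cdot(u_{J'}*u_{J''}),\qquad o_{J'}=u_{J''}*(w_Jo_J).
\]
Products and convolutions preserve symmetric log-concave sequences. So the law of $Z_J$ is $w_J(s)$ times a non-increasing function of $|s|$ on $\mathbb Z+|J|/2$. It follows that
\[
EZ_J^2\le\frac{\sum_ss^2w_J(s)}{\sum_sw_J(s)}\le C|J|^{2H},
\]
where $C$ depends only on $H$. An interval of length $n$ is a disjoint union of dyadic intervals, at most two of each length. By the triangle inequality, the sum of $\xi_i-1/2$ over it has second moment at most $C'n^{2H}$.

Changing one coordinate changes the weight of $\xi$ by a factor of at most $e^a$, where $a=\sum_{j\ge0}2^{-jH}$. Hence
\[
\pi_i:=P(\xi_i=0\mid\xi_j,\ j\ne i)\ge p_2:=1/(1+e^a).
\]
Set $X_i=1$ if $\xi_i=1$. If $\xi_i=0$, set $X_i=2$ with probability $p_2/\pi_i$, and $X_i=0$ otherwise. Then $P(X_i=2\mid\xi_j,\ j\ne i)=p_2$, so
\[
P(X=1\text{ on }A,\ X_i=2)=p_2\,P(X=1\text{ on }A)\qquad(i\notin A).
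\]
Extend $X$ by zeros, shift it by a uniform element of $\{0,\dots,2^M-1\}$, and take a subsequential weak limit as $M\to\infty$. The limit is stationary. It inherits the marginals, the last identity and the second moment bound, because these are linear conditions on finite-dimensional distributions.
\end{proof}

\section{Under-dispersed multinomial distribution}

We now ask how far below the multinomial value $np(1-p)$ the variance of $Y_1$ can be. Define
\[
v_*(\mathbf p)=\inf\ \liminf_{n\to\infty}\frac{\var(Y_1)}{n},
\]
where the infimum is over all stationary product processes with marginal $\mathbf p$.

\begin{prop}\label{upper}
i. For every $\mathbf p$ there is a stationary product process with marginal $\mathbf p$ and $\lim_n\var(Y_1)/n=pq$.

ii. If $p<1/2$, there is a stationary product process with marginal $\mathbf p$ and
\[
\lim_{n\to\infty}\frac{\var(Y_1)}n\le C\,m\,q^{(1-p)/p},
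\]
where $C$ depends only on $p$.
\end{prop}

\begin{proof}[Proof of i]
Let $a=p/(1-q)<1$, let $U$ be uniform on $(0,1)$, and put $\xi_i=\lfloor ia+U\rfloor-\lfloor(i-1)a+U\rfloor$. Independently at each time, set $X_i=k$ with probability $p_k$ for $k\ge2$, and set $X_i=\xi_i$ with probability $1-q$. The left side of \eqref{P} equals
\[
P(\xi=1\text{ on }A_1)(1-q)^{|A_1|}\prod_{k\ge2}p_k^{|A_k|},
\]
so this is a stationary product process. Since $|\sum_{i\le n}\xi_i-na|\le1$, we have $\var(Y_1)=naq(1-q)+O(1)=npq+O(1)$.
\end{proof}

Part ii is proved in Section 6. In that construction, state $1$ must meet a quota in each long block of time, up to a random shortfall. The shortfall is divided among short blocks, and the other states are made more frequent in the short blocks that receive more of it. The difficulty is to do this so that \eqref{P} holds exactly.

\begin{thm}\label{main}
There are constants $c,C>0$, depending only on $p$, such that the following hold for all $m\ge2$ and all $\mathbf p$ with $p_1=p$.

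i. If $p<1/2$, then $c\,q^{(1-p)/p}\le v_*(\mathbf p)\le C\,m\,q^{(1-p)/p}$.

ii. If $p=1/2$, then $c\,q/\log^2(2/q)\le v_*(\mathbf p)\le q/2$.

iii. If $p>1/2$, then $(\sqrt p-\sqrt{1-p})^2\,pq\le v_*(\mathbf p)\le pq$.
\end{thm}

\begin{proof}
Combine Theorem \ref{lower} and Proposition \ref{upper}.
\end{proof}

\section{Conclusion}

With at least two nonzero states, the product property forces each of them to have Hurst index at least $1/2$. The absence of antipersistence in the fractional multinomial model is therefore a consequence of the way the states are joined, and no change in the laws of the individual states can remove it. Under-dispersion by a constant factor is possible. Its extent is governed by the exponent $\max\{1,(1-p)/p\}$, which varies continuously with $p$ and changes form at $p=1/2$. We have not determined the logarithmic factor at $p=1/2$, or whether the factor $m$ in Theorem \ref{main} i is needed.

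\section{Proofs}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\xi_i=I_{\{X_i=1\}}$ and $\eta_i=I_{\{X_i\ge2\}}$, and write $\xi_A=\prod_{i\in A}\xi_i$ and $\eta_B=\prod_{i\in B}\eta_i$. Summing \eqref{P} over all ways of splitting $B$ into $A_2,\dots,A_m$ gives
\begin{equation}\label{two}
E(\xi_A\eta_B)=E(\xi_A)E(\eta_B)\qquad\text{if }A\cap B=\emptyset .
\end{equation}

\emph{Step 1: a conditional Cauchy--Schwarz inequality.}
For $B\subset\{1,\dots,n\}$ with $E\eta_B>0$, let $E_B$, $\var_B$ and $\cov_B$ refer to the law conditioned on $\eta_B=1$. Define
\[
q_B(i)=E_B\eta_i,\qquad Z_B=\sum_{i\notin B}\eta_i,\qquad M(B)=E_BZ_B,\qquad W(B)=\var_B(Z_B).
\]
For $f\in\mathbb R^n$ let $V(f)=\var(\sum_if_i\xi_i)$, computed without conditioning.

Suppose that $f=0$ on $B$ and $f\ge1$ outside $B$. By \eqref{two}, $\var_B(\sum_if_i\xi_i)=V(f)$, and $\cov_B(\xi_i,\eta_j)=0$ for distinct $i,j\notin B$. Since $\xi_i\eta_i=0$, we also have $\cov_B(\xi_i,\eta_i)=-p\,q_B(i)$ for $i\notin B$. Therefore
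\begin{equation}\label{CS}
pM(B)\le p\sum_{i\notin B}f_iq_B(i)=-\cov_B\Big(\sum_if_i\xi_i,\,Z_B\Big)\le\sqrt{V(f)W(B)} .
\end{equation}

\emph{Step 2: a growing set of conditions.}
Let $\{B_s,\ s\ge0\}$ be the Markov chain that starts at $\emptyset$ and jumps from $B$ to $B\cup\{i\}$ at rate $q_B(i)$, for each $i\notin B$. It visits only sets with $E\eta_B>0$. Put
\[
f_i(s)=I_{\{i\notin B_s\}}\exp\Big(\int_0^sq_{B_u}(i)\,du\Big).
\]
Then $f(s)$ vanishes on $B_s$ and lies in $[1,e^s]$ outside $B_s$. Write $\mathbf E$ for expectation over the chain, and set
\[
\mu(s)=\mathbf EM(B_s),\qquad v(s)=\mathbf EV(f(s)).
\]
We have $\mu(0)=nq$ and $v(0)=\var(Y_1)$. Also $0<\mu(s)\le n$, since $B_s=\emptyset$ with positive probability. By \eqref{CS} and the Cauchy--Schwarz inequality, $p^2\mu(s)^2\le v(s)\,\mathbf EW(B_s)$. In particular $v(s)>0$.

For $i\notin B$ with $q_B(i)>0$ we have $q_B(i)M(B\cup\{i\})=E_B[\eta_i(Z_B-1)]$. Summing over these $i$,
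\[
\sum_iq_B(i)\big(M(B\cup\{i\})-M(B)\big)=E_B[Z_B(Z_B-1)]-M(B)^2=W(B)-M(B).
\]
Hence
\begin{equation}\label{mu}
\mu'=\mathbf EW(B_s)-\mu\ge\frac{p^2\mu^2}{v}-\mu .
\end{equation}

The pair $(B_s,f(s))$ is a Markov process with bounded rates and at most $n$ jumps. While $i\notin B$, the weight $f_i$ grows at speed $q_B(i)f_i$ and drops to $0$ at rate $q_B(i)$. For $i\ne j$ these two effects cancel in the drift of $f_if_j$. The drift of $f_i^2$ is $2q_B(i)f_i^2-q_B(i)f_i^2$. Since $V(f)=\sum_{i,j}f_if_j\cov(\xi_i,\xi_j)$, we obtain
\begin{equation}\label{v}
v'=p(1-p)\,\mathbf E\sum_{i\notin B_s}q_{B_s}(i)f_i(s)^2\le p(1-p)e^{2s}\mu .
\end{equation}

\emph{Step 3: integration.}
Let $y=v/\mu>0$ and $y_0=y(0)=\var(Y_1)/(nq)$. By \eqref{mu} and \eqref{v}, $y'\le p(1-p)e^{2s}-p^2+y$. Therefore
\begin{equation}\label{y}
0<e^{-s}y(s)\le y_0+p(1-p)(e^s-1)-p^2(1-e^{-s}).
\end{equation}
If $p>1/2$, take $e^s=\sqrt{p/(1-p)}$. This gives $y_0\ge p(\sqrt p-\sqrt{1-p})^2$, as claimed.

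Now let $p\le1/2$ and $z=e^s-1\in[0,1]$. Multiplying \eqref{y} by $(1+z)^2$ gives
\[
(1+z)y\le(1+z)^2y_0+pz(1+z)\big(1-2p+(1-p)z\big)\le4y_0+p(1-2p)z+3pz^2 .
\]
By \eqref{mu}, $(\log\mu)'\ge p^2/y-1$. Integrate this over $0\le s\le\log2$, and use $\mu(s)/\mu(0)\le1/q$ and $ds=dz/(1+z)$. The result is
\begin{equation}\label{int}
\int_0^1\frac{p^2\,dz}{4y_0+p(1-2p)z+3pz^2}\le\log\frac2q .
\end{equation}

If $p=1/2$, the claim is trivial for $y_0>1$. For $y_0\le1$, the integral over $[0,\sqrt{y_0}]$ is at least $1/(22\sqrt{y_0})$, and the claim follows.

If $p<1/2$, apply $1/(a+b)\ge1/a-b/a^2$ with $a=4y_0+p(1-2p)z$ and $b=3pz^2$. Then \eqref{int} yields
\[
\frac{p}{1-2p}\log\frac{p(1-2p)}{4y_0}-\frac{3p}{(1-2p)^2}\le\log\frac2q .
\]
Thus $y_0\ge\frac14p(1-2p)e^{-3/(1-2p)}(q/2)^{(1-2p)/p}$. Multiplying by $q$ completes the proof.
\end{proof}

For the rest of the paper $p<1/2$, and
\[
t=\frac p{1-p}\in(0,1),\qquad\beta=\frac1t,\qquad
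\Psi_x(z)=-x(1+tz)^{-\beta}-x^{3/4}(1+tz)^{-3\beta/4}\quad(x\ge0).
\]
The function $\Psi_x$ is analytic in $|z|<\beta$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

\begin{lem}\label{coef}
There is a probability distribution $h$ on $\{0,1,2,\dots\}$, with generating function $\hat h$, that has the following properties.

i. It has finite variance, and $0<h(d-1)\le16h(d)$ for all $d\ge1$.

ii. For every $x\ge0$, all Taylor coefficients of $\hat h(z)(1+tz)^{-\beta}e^{\Psi_x(z)}$ at $0$ are nonnegative.
\end{lem}

\begin{proof}
Fix $\rho_*$ with $1<\rho_*<\min\{\beta,5/4\}$.

\emph{Step 1: estimates on circles.}
Let $\psi_\gamma(z)=-(1+tz)^{-\gamma}$ for $\gamma\in\{\beta,3\beta/4\}$. Take $0<\rho\le\rho_*$, and put $s=t\rho<1$ and $\varphi(\theta)=\arg(1+se^{\ii\theta})$. On $[0,\pi]$ we have $\varphi\ge0$ and $\varphi'=1-\re\,(1+se^{\ii\theta})^{-1}\le s/(1+s)$. Hence $\chi=\theta-(\gamma+1)\varphi$ satisfies
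\[
\frac{1-\gamma s}{1+s}\,\theta\le\chi\le\theta .
\]
Direct differentiation gives
\[
-\frac{\partial}{\partial\theta}\re\psi_\gamma(\rho e^{\ii\theta})=\frac{\gamma s\sin\chi}{|1+se^{\ii\theta}|^{\gamma+1}},
\qquad
\Big(\rho\frac{d}{d\rho}\Big)^2\psi_\gamma(\rho)=\frac{\gamma s(1-\gamma s)}{(1+s)^{\gamma+2}} .
\]
If $\gamma s\le1$, then $\sin\chi\ge0$ on $[0,\pi]$ and $\sin\chi\ge(1-\gamma s)\theta/\pi$ on $[0,\pi/2]$. If $\gamma s>1$, then $\sin\chi\ge-(\gamma s-1)\theta$. So, for $|\theta|\le\pi$,
\begin{equation}\label{circle}
\psi_\gamma(\rho)-\re\psi_\gamma(\rho e^{\ii\theta})\ge\big(c\rho(1-\gamma s)_+-C(\gamma s-1)_+\big)\theta^2 .
\end{equation}
For the two values of $\gamma$, the product $\gamma s$ equals $\rho$ and $3\rho/4\le15/16$, respectively.

Let $x$ be large, let $\rho_x=\exp(x^{-1/3})$, and take $0<\rho\le\rho_x$. Define
\[
a(\rho)=\rho\Psi_x'(\rho),\qquad\sigma^2(\rho)=\rho a'(\rho),\qquad\Phi(\theta)=\Psi_x(\rho e^{\ii\theta})-\Psi_x(\rho).
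\]
We have $\Psi_x=x\psi_\beta+x^{3/4}\psi_{3\beta/4}$ and $x(\rho-1)_+\le2x^{2/3}=o(x^{3/4})$. The formula for the second derivative and \eqref{circle} therefore give
\begin{equation}\label{est}
c\le\frac{\sigma^2}{\rho\,(x(1-\rho)_++x^{3/4})}\le C,\qquad
\re\Phi(\theta)\le-c\sigma^2\theta^2\quad(|\theta|\le\pi).
\end{equation}
Also $a(\rho)\le Cx\rho$ and $|\Phi'''(\theta)|\le Cx\rho$. In particular, $a$ increases from $0$ to $d_x:=a(\rho_x)\le Cx$.

\emph{Step 2: the coefficients up to $d_x$.}
Let $e_x(d)=[z^d]e^{\Psi_x(z)-\Psi_x(1)}$. These numbers are real, absolutely summable, and have sum $1$. We claim that, for large $x$, $e_x(d)>0$ whenever $0\le d\le d_x$.

If not, there is a sequence of pairs $(x,d)$ with $x\to\infty$, $d\le d_x$ and $e_x(d)\le0$, along which $d$ is either constant or tends to infinity. Suppose that $d$ is constant. Since $[z]\Psi_x\sim x$ and each other coefficient of $\Psi_x$ is $O(x)$, we have $[z^d]e^{\Psi_x(z)-\Psi_x(0)}\sim x^d/d!>0$. This is a contradiction.

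Suppose that $d\to\infty$, and choose $\rho\le\rho_x$ with $a(\rho)=d$. Then $x\rho\to\infty$. Considering $\rho\le1/2$ and $\rho>1/2$ separately in \eqref{est}, we get $\sigma^2\ge c(x\rho)^{3/4}$. Thus $\sigma\to\infty$ and $x\rho/\sigma^3\to0$. By Cauchy's formula, $e_x(d)$ is a positive multiple of
\[
\int_{-\pi\sigma}^{\pi\sigma}\exp\big(\Phi(u/\sigma)-\ii\,d\,u/\sigma\big)\,du .
\]
The exponent equals $-u^2/2+O(x\rho|u|^3/\sigma^3)$, and the integrand has modulus at most $e^{-cu^2}$ by \eqref{est}. The integral therefore tends to $\sqrt{2\pi}$, again a contradiction. This proves the claim.

\emph{Step 3: the coefficients beyond $d_x$.}
Since $\re\Phi\le0$, Cauchy's estimate on $|z|=\rho_x$ gives $|e_x(j)|\le e^{-I_x}\rho_x^{-(j-d_x)}$, where
\[
I_x=d_x\log\rho_x-\Psi_x(\rho_x)+\Psi_x(1)=\int_0^{x^{-1/3}}u\,\sigma^2(e^u)\,du\ge cx^{1/12}.
\]
Consequently
\[
\delta_x:=\sum_{j>d_x}(1+j)^4|e_x(j)|\le Cx^5e^{-cx^{1/12}}\longrightarrow0 .
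\]
Put $g(z)=\sum_{d\ge0}(1+d)^{-4}z^d$. The coefficient of $z^d$ in $g(z)e^{\Psi_x(z)-\Psi_x(1)}$ is $\sum_{j\le d}e_x(j)(1+d-j)^{-4}$. For $d\le d_x$ it is positive by Step 2. For $d>d_x$, the terms with $j\le d_x$ contribute at least $(1-\delta_x)(1+d)^{-4}$. The other terms contribute at least $-\delta_x(1+d)^{-4}$, because $1+d\le(1+j)(1+d-j)$. Hence there is $x_0$ such that $ge^{\Psi_x}$ has nonnegative coefficients for all $x\ge x_0$.

\emph{Step 4: bounded $x$.}
For $0\le x\le x_0$, the derivative of $\Psi_x(z)-\beta\log(1+tz)$ is uniformly bounded on $|z|\le\rho_*$. So there is $K>0$ such that the $j$th coefficient of this function is at least $-K\rho_*^{-j}/j$ for all $j\ge1$. Adding $-K\log(1-z/\rho_*)$ and exponentiating shows that
\begin{equation}\label{small}
(1-z/\rho_*)^{-K}(1+tz)^{-\beta}e^{\Psi_x(z)}
\end{equation}
has nonnegative coefficients for $0\le x\le x_0$.

Let $\hat h(z)$ be $g(z)(1-z/\rho_*)^{-K}$, normalized so that $\hat h(1)=1$. For $x\le x_0$, property ii follows by multiplying \eqref{small} by $g$. For $x\ge x_0$, it follows by multiplying the case $x=0$ of \eqref{small} by $ge^{\Psi_x}$. Finally, the coefficients of $g$ have a finite second moment and satisfy the inequalities in i. Both properties are preserved under convolution with the positive, exponentially decaying coefficients of $(1-z/\rho_*)^{-K}$.
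\end{proof}

For integers $b,d\ge0$ define
\[
G(b)=c_0\int_0^\infty x^{tb}e^{-x-x^{3/4}}\,dx,\qquad Q_d(b)=\frac{[z^d]\,\hat h(z)(1+tz)^b}{h(d)},
\]
where $c_0$ is chosen so that $G(0)=1$. Note that $Q_d(0)=1$.

\begin{lem}\label{sets}
Let $J$ be a set with $\ell\ge1$ elements, and put $\kappa=\ell^{-t}/34$. Let $d$ and $d_i$, $i\in J$, be nonnegative integers. Each of the two functions
\[
B\mapsto\kappa^{|B|}G(|B|)\,Q_d(|B|),\qquad B\mapsto\kappa^{|B|}G(|B|)\prod_{i\in B}Q_{d_i}(1)\qquad(B\subset J)
\]
is of the form $P(B\subset\mathcal S)$ for some random subset $\mathcal S$ of $J$.
\end{lem}

\begin{proof}
For real $z$ near $0$, the substitution $x=(1+tz)^\beta x'$ gives
\[
c_0\int_0^\infty x^{tb}\,\hat h(z)(1+tz)^{-\beta}e^{\Psi_x(z)}\,dx=G(b)\,\hat h(z)(1+tz)^b .
\]
In a small complex disc about $0$ we have $\re\Psi_x(z)\le-x/2$, so coefficients may be taken under the integral. By Lemma \ref{coef} ii, $G(b)Q_d(b)=\int_0^\infty x^{tb}\phi_d(x)\,dx$ for a function $\phi_d\ge0$ that does not depend on $b$. The case $b=0$ shows that $\phi_d$ is a probability density. Thus each of the sequences
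\begin{equation}\label{seqs}
\kappa^bG(b)Q_d(b)\qquad\text{and}\qquad(17\kappa)^bG(b)
\end{equation}
is the moment sequence $EU^b$ of a positive random variable $U$.

Integration by parts shows that the density proportional to $x^{tb}e^{-x-x^{3/4}}$ has mean at most $tb+1$. By Jensen's inequality, $G(b+1)\le(b+1)^tG(b)$. By Lemma \ref{coef} i, $Q_d(b+1)\le(1+16t)Q_d(b)\le17Q_d(b)$. So both sequences in \eqref{seqs} satisfy $EU^{b+1}\le\frac12EU^b$ for $0\le b<\ell$.

For such a $U$, give each $j$-element subset of $J$ the mass $E[U^j(1-U)^{\ell-j}]$. By the binomial theorem, the sets containing $B$ have total mass $EU^{|B|}$. Since $U$ may exceed $1$, we must check that the masses are nonnegative. This is clear for $j=\ell$. Let $r=\ell-j\ge1$, and let $\tilde E$ be expectation under the law weighted by $U^j/EU^j$. Then $\tilde EU\le1/2$ and $\tilde EU^r\le2^{-r}$, so Jensen's inequality gives
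\[
\tilde E(1-U)^r\ge\tilde E(1-U)_+^r-\tilde EU^r\ge2^{-r}-2^{-r}=0 .
\]
The first sequence in \eqref{seqs} now gives the first function. For the second function, take the random set given by the second sequence, and keep each of its points $i$ independently with probability $Q_{d_i}(1)/17\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper} ii]
Put $\ell=\lfloor(G(1)/(34q))^\beta\rfloor$, and let $C_0$ be a large constant depending only on $p$. If $\ell<C_0m$, then $mq^\beta\ge c$, and the iid process with marginal $\mathbf p$ has the required property. So assume that $\ell\ge C_0m$, and set
\[
N=\ell^2,\qquad R=3(m-1)\ell,\qquad\kappa=\ell^{-t}/34,\qquad\lambda_k=\frac{p_k}{\kappa G(1)}\quad(2\le k\le m).
\]
By the choice of $\ell$, we have $\sum_k\lambda_k\le1$.

\emph{Step 1: the construction.}
Partition $\mathbb Z$ into intervals of length $N$, called long blocks. For each $k\ge2$, also partition $\mathbb Z$ into intervals of length $\ell$, called $k$-blocks. For the moment, the positions of these $m$ partitions are fixed and arbitrary. A $k$-block contained in a long block is called a $k$-cell. Every other $k$-block is cut into single points, which are also called $k$-cells. Each long block is then a disjoint union of at most $3\ell$ $k$-cells.

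Independently in each long block, take iid Bernoulli($p$) variables $\xi_i$ at its $N$ times and, independently of these, iid variables $D_1,\dots,D_R$ with law $h$. Condition them on
\begin{equation}\label{quota}
\sum_i\xi_i+\sum_{r=1}^RD_r=T,\qquad T:=\lceil Np+R\bar h+\ell\rceil,
\end{equation}
where $\bar h$ is the mean of $h$. A configuration that satisfies \eqref{quota} and has $j$ ones then has probability $Z^{-1}t^j\prod_rh(d_r)$, where $Z$ is a normalizing constant. To each pair $(k,F)$, where $F$ is a $k$-cell in this long block, assign a different one of the variables $D_r$, and denote it by $D(k,F)$.

Given all the variables $\xi$ and $D$, choose a random subset $\mathcal S_{k,J}$ of every $k$-block $J$, independently over $k$ and $J$, with
\[
P(B\subset\mathcal S_{k,J}\mid\xi,D)=\kappa^{|B|}G(|B|)\prod_{k\text{-cells }F\subset J}Q_{D(k,F)}(|B\cap F|)\qquad(B\subset J).
\]
This is possible by Lemma \ref{sets}. Finally, take iid labels $\epsilon_i\in\{0,2,\dots,m\}$, independent of everything else, with $P(\epsilon_i=k)=\lambda_k$ for $k\ge2$. Define
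\[
X_i=\begin{cases}1&\text{if }\xi_i=1,\\
k&\text{if }\xi_i=0,\ \epsilon_i=k\ge2\text{ and }i\in\bigcup_J\mathcal S_{k,J},\\
0&\text{otherwise.}\end{cases}
\]

\emph{Step 2: the product property.}
Let $A_1,\dots,A_m$ be disjoint finite sets. Put $A=A_2\cup\dots\cup A_m$ and
\[
L_k(A_k)=(\lambda_k\kappa)^{|A_k|}\prod_{k\text{-blocks }J}G(|A_k\cap J|)\qquad(k\ge2).
\]
Given $\xi$ and $D$, the probability that $X=k$ on $A_k$ for all $k\ge2$ is $\prod_{k\ge2}L_k(A_k)$, multiplied by one factor
\[
\Pi_\Gamma=I_{\{\xi=0\text{ on }A\cap\Gamma\}}\prod_{r=1}^RQ_{D_r}(b_r)
\]
for each long block $\Gamma$. Here $b_r=|A_k\cap F|$ if $D_r$ is assigned to $(k,F)$, and $b_r=0$ if $D_r$ is unassigned. In particular $\sum_rb_r=b:=|A\cap\Gamma|$.

Let $\omega\in\{0,1\}^{\Gamma\setminus A}$ have $j$ ones. By the definition of $Q_d$,
\begin{align*}
E\big[I_{\{\xi=\omega\text{ on }\Gamma\setminus A\}}\Pi_\Gamma\big]
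&=Z^{-1}t^j\sum_{d_1+\dots+d_R=T-j}\ \prod_{r=1}^Rh(d_r)Q_{d_r}(b_r)\\
&=Z^{-1}t^j\,[z^{T-j}]\,\hat h(z)^R(1+tz)^b\\
&=\sum_{u=0}^b\binom bu Z^{-1}t^{j+u}\,[z^{T-j-u}]\,\hat h(z)^R
=P(\xi=\omega\text{ on }\Gamma\setminus A).
\end{align*}
The variables $(\xi,D)$ of different long blocks are independent, and $A_1\cap A=\emptyset$. Therefore
\begin{equation}\label{fact}
P\Big(\bigcap_{k=1}^m\{X=k\text{ on }A_k\}\Big)=P(\xi=1\text{ on }A_1)\prod_{k=2}^mL_k(A_k).
\end{equation}

Each factor on the right depends on the position of only one partition, and different factors depend on different partitions. Now choose the $m$ positions uniformly and independently. Then \eqref{fact} holds with each factor replaced by its average, which is invariant under shifts. These probabilities determine the law of $X$ by inclusion--exclusion, so $X$ is stationary. Taking all but one of the sets to be empty identifies the $k$th factor as $P(X=k\text{ on }A_k)$. This proves \eqref{P}. For $k\ge2$ we have $P(X_i=k)=\lambda_k\kappa G(1)=p_k$.

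\emph{Step 3: the mean and variance of state $1$.}
In a long block, let $\Sigma=\sum_i\xi_i$ and $\Delta=\sum_rD_r-R\bar h$. Condition \eqref{quota} says that
\[
\Sigma=Np+\ell+\vartheta-\Delta
\]
for a constant $\vartheta\in[0,1)$. Before conditioning, $E\Delta^2\le Cm\ell$, so $P(|\Delta|\le\ell)\ge1/2$ if $C_0$ is large. By the de Moivre--Laplace theorem, the Binomial$(N,p)$ probabilities are all at most $C/\ell$, and they are at least $c/\ell$ within distance $3\ell$ of $Np$. Hence the conditional law of $\Delta$ has density at most $C$ with respect to its original law. After conditioning we thus have
\[
\var(\Sigma)\le E\Delta^2\le Cm\ell .
\]
If $C_0$ is large, this also gives $|E\Delta|\le\ell$. So $p^*:=P(X_i=1)=E\Sigma/N$ lies in $[p,\,p+3/\ell]$.

To correct the marginal, change each $1$ to $0$ independently with probability $1-p/p^*$. This multiplies both sides of \eqref{P} by $(p/p^*)^{|A_1|}$, so we obtain a stationary product process with marginal $\mathbf p$. The numbers of ones in the long blocks are iid, and their law does not depend on the positions of the partitions. Their variance is at most
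\[
\var(\Sigma)+N(p^*-p)\le Cm\ell .
\]
The count $Y_1$ differs by at most $2N$ from a sum of $\lfloor n/N\rfloor$ of these numbers. So the following limit exists and satisfies
\[
\lim_{n\to\infty}\frac{\var(Y_1)}n\le\frac{Cm\ell}{N}=\frac{Cm}{\ell}\le Cm\,q^{(1-p)/p}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BE} W. Bergweiler and A. Eremenko, Distribution of zeros of polynomials with positive coefficients, arXiv:1409.4640.

\bibitem{CD} K. J. E. Carpio and D. J. Daley, Long-range dependence of Markov chains in discrete time on countable state space, \emph{J. Appl. Probab.} 44 (2007).

\bibitem{Cha} S. Chatterjee, Rigidity of the three-dimensional hierarchical Coulomb gas, \emph{Probab. Theory Related Fields} 175 (2019).

\bibitem{CE} Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, \emph{Proc. FOCS} (2022).

\bibitem{Dal} D. J. Daley, The Hurst index of long-range dependent renewal processes, \emph{Ann. Probab.} 27 (1999).

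\bibitem{DeA} V. De Angelis, Asymptotic expansions and positivity of coefficients for large powers of analytic functions, \emph{Int. J. Math. Math. Sci.} (2003).

\bibitem{DF} D. Dereudre and D. Flimmel, Non-hyperuniformity of Gibbs point processes with short-range interactions, \emph{J. Appl. Probab.} 61 (2024).

\bibitem{GL} S. Ghosh and J. L. Lebowitz, Fluctuations, large deviations and rigidity in hyperuniform systems: a brief survey, arXiv:1608.07496.

\bibitem{Lee21} J. Lee, Generalized Bernoulli process with long-range dependence and fractional binomial distribution, \emph{Depend. Model.} 9 (2021).

\bibitem{Lee22} J. Lee, A finite-state stationary process with long-range dependence and fractional multinomial distribution, arXiv:2209.08081.

\bibitem{Lee23} J. Lee, On the construction of stationary processes and random fields, arXiv:2312.07775.

\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{Proc. SODA} (2012).

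\bibitem{UFWL} Z. Udvarnoki, G. F\'ath, M. Werner and \"O. Legeza, Classical fractional time series from quantum XXZ spin chains, arXiv:2508.20974.

\end{thebibliography}

\end{document}
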